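# Covert Entanglement Generation over Bosonic Channels with a Covert Return Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much entanglement two parties can generate covertly over a lossy thermal-noise bosonic channel when the receiver may reply, but only through an identical channel and under the same covertness constraint. There is no public classical channel. The warden collects the light lost in both directions, but not the purification of the noise. For transmittance $\eta\in(0,1)$ and thermal photon number $\bar n_{\rm B}>0$, we determine the square-root-law constant *with no pre-shared secret* to within $\mathcal O(\log(2/\eta))$ ebits per transmitted photon, uniformly in $\bar n_{\rm B}$. Hence, for every fixed $\eta$, its ratio to the key-assisted covert classical capacity tends to one as $\bar n_{\rm B}\to0$. This includes $\eta\le1/2$, where one-way transmission has zero entanglement-generation capacity. The keyless square root law holds whenever $\bar n_{\rm B}\le\eta^5$. With a pre-shared key, the gap is at most an absolute constant, and the square root law holds exactly when the channel is not entanglement breaking.

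## I. Introduction

Covert signaling hides a transmission in channel noise, and it typically obeys a *square root law* (SRL) [2]–[4]. In $n$ uses of a bosonic channel, at covertness level $\delta$, Alice may emit about $c_{\rm cov}\sqrt{n\delta}$ photons without alerting the warden Willie. If she shares a secret key with Bob, each photon can carry $c_{\rm rel}$ nats [5], [6]. Anderson *et al.* [1] pose the corresponding problem for entangled bits (ebits), with one-way transmission and a pre-shared key. Here we let Bob answer, and we remove the key.

### A. Motivation

When $\eta\le1/2$, Willie can reproduce Bob's output from his own, so the one-way entanglement-generation capacity is zero. The usual remedy is distillation with two-way classical communication. However, as [1] points out, a covert system must also hide its classical messages. They draw on the same photon budget as the quantum signals, and hiding them consumes key.

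The key is a second obstacle. One-way covert communication can do without it when Bob's channel is better than Willie's [3], [4]. For $\eta<1/2$, Willie receives more of every signal than its addressee does, in both directions.

Can two parties who share nothing, and who must hide every message, generate entanglement at such a loss? If so, what does hiding the conversation cost them?

### B. Prior Work and Research Gap

Covert entanglement generation has been studied with one-way transmission, over bosonic channels [1] and finite-dimensional channels [7]. The covert key-generation protocols of Tahmasbi and Bloch [8], [9] use an authenticated public channel, as does Maurer's key agreement against a better-placed eavesdropper [10]. Arrazola and Amiri [11] expand an existing key at low noise by position-modulating single photons. Two-way covert systems for classical data appear in [12], [13]. None of these works treats distillation whose own messages must be covert.

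Without covertness, free two-way communication yields ebits exactly when the channel is not entanglement breaking [14], and Pirandola [15] bounds the rate under an energy constraint. For $\eta>1/2$, the one-way capacity per photon is $(2\eta-1)\log(1/\bar n_{\rm B})+\mathcal O(1)$ at low noise [16, Cor. 2].

### C. Our Contributions

For every fixed $\eta\in(0,1)$, we show that the optimal keyless protocol generates $\eta\log(1/\bar n_{\rm B})+\mathcal O(1)$ nats of entanglement per photon of the covert budget as $\bar n_{\rm B}\to0$. Photons and channel uses in both directions are counted. The return link therefore improves the leading term at every transmittance. Neither a secret key nor a free classical channel hidden from Willie would improve that term further. Theorems 1 and 2 give bounds that are uniform in both channel parameters, and conditions for the SRL.

The construction has two main parts. The first is a distillation procedure whose yield per photon grows as the noise falls, while its communication per photon stays bounded. At low noise, a small share of its output then pays for hiding the next run. The second is a covert handshake that starts the process from nothing.

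One comparison needs care. Theorem 2 of [1] states that the one-way capacity is $c_{\rm cov}c_{\rm rel}$ for all parameters. This cannot hold as written: the expression is positive for entanglement-breaking channels, and it always exceeds our upper bound. The codewords there are superpositions over the values of the key, whereas the decoder needs to know that value. We do not use that theorem. Our results show that its formula is correct to leading order at low noise once Bob may reply.

Section II gives the model, Section III the results, and Section IV numerical values. Section V concludes. The lemmas are proved in the appendices.

## II. Preliminaries

### A. Notation

Logarithms are natural. A maximally entangled state of Schmidt rank $d$ counts as $\log d$ nats of entanglement, and we ignore rounding to whole bits. We write $h$ for binary entropy, $D_{\rm b}$ for binary relative entropy, $D$ for quantum relative entropy (QRE), and $g(x)=(1+x)\log(1+x)-x\log x$. Implied constants may depend on the channel and on fixed design parameters unless they are called absolute.

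### B. Channel and System Model

One channel use mixes the sender's mode with a fresh thermal state $\hat\rho_{\rm th}(\bar n_{\rm B})$ on a beamsplitter of transmittance $\eta$. The addressee gets one output and Willie the other. Throughout, $0<\eta<1$ and $\bar n_{\rm B}>0$. Put

$$
\nu=(1-\eta)\bar n_{\rm B},\quad w=\eta\bar n_{\rm B},\quad G=1+\nu,\quad \tau=\frac\eta G,\quad \lambda=\frac{(1-\eta)^2}{w(1+w)} .
$$

The constants of [1] are $c_{\rm cov}=\sqrt{2/\lambda}$ and $c_{\rm rel}=\eta\log(1+1/\nu)$.

The channel to the addressee is $\mathcal N=\mathcal A_G\circ\mathcal L_\tau$, that is, pure loss followed by a quantum-limited amplifier. The composition $\mathcal A_G\circ\mathcal L_t$ is entanglement breaking exactly when $t\le\nu/G$ [17]. For $\mathcal N$, this means $\eta\le\nu$.

A protocol makes $n$ uses in total. Each goes from Alice to Bob or from Bob to Alice, according to a public schedule fixed in advance. The parties may apply arbitrary local quantum operations between uses and have no other means of communication. In a *keyless* protocol they start in a product state. In a *key-assisted* protocol they also share a classical random string unknown to Willie.

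### C. Covertness and Reliability

Willie knows the protocol and holds all $n$ of his output modes, in a state $\hat\rho_{W^n}$. When both parties are silent, he holds the innocent state $\hat\rho_0^{\otimes n}$, where $\hat\rho_0=\hat\rho_{\rm th}(w)$. A protocol is $\delta$*-covert* if $D(\hat\rho_{W^n}\|\hat\rho_0^{\otimes n})\le\delta$. It is $\epsilon$*-reliable* if its output has fidelity at least $1-\epsilon$ with a maximally entangled state, whose Schmidt rank we denote by $d_M$.

Let $Q$ be the photon-number law of $\hat\rho_0$. A single-photon input gives Willie the Fock-diagonal state with law $Q(z)\Lambda(z)$, where

$$
\Lambda(z)=1+\frac{(1-\eta)(z-w)}{w(1+w)},\qquad \operatorname{Var}_Q\Lambda=\lambda ;
$$

see the last appendix of [1]. For a Fock-diagonal state $\hat\omega$ of any number of modes, $\chi^2(\hat\omega)$ denotes the variance of its likelihood ratio under the innocent state. It upper-bounds the QRE.

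### D. Stages

A *stage* is a protocol that starts from perfect key and perfect ebits, possibly none, and outputs key or ebits. It has *error* $\varepsilon$ and *nominal state* $\bar\omega$ if its outputs and Willie's modes are jointly within trace distance $\varepsilon$ of (perfect outputs) $\otimes\,\bar\omega$. Its *cost* is the QRE between $\bar\omega$ and the innocent state.

When stages are run in sequence on the outputs of earlier stages, the errors add, by the triangle inequality and data processing. The nominal states form a tensor product, so the costs add too. All our actual and nominal states arise from inputs with at most one photon per mode.

**Lemma 1.**

(a) Place a Fock-diagonal state $\hat\omega$ in one of $J$ equal windows, chosen uniformly, with the innocent state in the others. The mixture has $\chi^2=\chi^2(\hat\omega)/J$. In particular, one photon sent in a uniformly chosen mode out of $M$ gives Willie a state $\hat\omega_M$ with $\chi^2(\hat\omega_M)=\lambda/M$. Its QRE to the innocent state is at most $\lambda/(2M)+\mathcal O(M^{-2})$.

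(b) Let $\hat\Omega_1,\dots,\hat\Omega_N$ be i.i.d. random Fock-diagonal states with $1+\chi^2(\hat\Omega_i)\le B$. Then $\mathbb E\|\frac1N\sum_i\hat\Omega_i-\mathbb E\hat\Omega_1\|_1\le\sqrt{B/N}$.

(c) If a sequence of our stages makes $n$ uses and has total error at most $e^{-n^\gamma}$ for a fixed $\gamma>0$, then $D(\hat\rho_{W^n}\|\hat\rho_0^{\otimes n})$ is at most the total cost plus $o(1)$.

The proof is in Appendix A.

## III. Fundamental Limits of Two-Way Covert Entanglement Generation

**Definition 1.** A rate $R$ is *achievable* if, for all $\epsilon,\delta>0$ and all large $n$, some $\delta$-covert, $\epsilon$-reliable protocol has $\log d_M\ge R\sqrt{n\delta}$. The capacities $L_\leftrightarrow$ and $L^{\rm key}_\leftrightarrow$ are the suprema of the rates achievable by keyless and key-assisted protocols, respectively.

A capacity divided by $c_{\rm cov}$ is measured in nats per photon of the covert budget. Define

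$$
c_{\rm ent}=D_{\rm b}\Big(\frac{\eta}{1+\nu}\,\Big\|\,\frac{\nu}{1+\nu}\Big)\ \text{ if }\eta>\nu,\qquad c_{\rm ent}=0\ \text{ otherwise.}
$$

For $\eta>\nu$ we have $c_{\rm ent}<\tau\log(\eta/\nu)<c_{\rm rel}$. As $\bar n_{\rm B}\to0$, the difference $c_{\rm rel}-c_{\rm ent}$ tends to $h(\eta)$.

### A. Key-Assisted Entanglement Generation

**Theorem 1.** There is an absolute constant $K$ such that, for all $\eta\in(0,1)$ and $\bar n_{\rm B}>0$,

$$
c_{\rm rel}-K\eta\log\frac2\eta\ \le\ \frac{L^{\rm key}_\leftrightarrow}{c_{\rm cov}}\ \le\ c_{\rm ent}.
$$

Moreover, $L^{\rm key}_\leftrightarrow>0$ if and only if $\eta>\nu$. The lower bounds need only $\mathcal O(\sqrt n)$ key bits. The upper bound holds even with free classical communication that Willie cannot see.

*Proof.* **Achievability.**

**Construction.** A *frame* is a group of $d=2^r$ modes carrying one photon, with $r\ge1$. Write $|1_i\rangle$ for the photon in mode $i$ and $\hat\Pi$ for the projector onto total photon number one. Exactly one photon arrives in two cases: the signal survives $\mathcal L_\tau$ and the amplifier adds nothing, or the signal is lost and the amplifier adds one photon. Hence, on one-photon inputs,

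$$
\hat\Pi\,\mathcal N^{\otimes d}(\hat\rho)\,\hat\Pi=\alpha_d\,\hat\rho+\beta_d\operatorname{tr}(\hat\rho)\frac{\hat\Pi}{d},
\qquad \alpha_d=\frac{\tau}{G^{d+1}},\quad \beta_d=\frac{(1-\tau)d\nu}{G^{d+1}}. \tag{1}
$$

Let $s_d=\alpha_d+\beta_d$ and $p_d=\beta_d/s_d$.

In an *entangled frame*, Alice sends the photon of $d^{-1/2}\sum_i|i\rangle_R|1_i\rangle$ and keeps $R$. In a *message frame*, either party sends a symbol $i\in\mathbb Z_d$ as $|1_i\rangle$. The addressee counts photons and declares an erasure unless exactly one arrives. The resulting classical channel has capacity $C_d>0$. Telling the addressee which term of (1) occurred adds at most $s_dh(p_d)$ to the mutual information, so

$$
C_d\ge\alpha_d\log d-s_d\,h(p_d). \tag{2}
$$

Call $(d,y,c)$ *admissible with loan* $b$ if the following holds for every $\xi>0$ and all large $\ell$. Some procedure of local operations and noiseless classical messages turns $\ell$ transmitted entangled frames and $(b+\xi)\ell$ nats of entanglement into $(b+y-\xi)\ell$ nats, with infidelity $e^{-\Omega(\ell)}$. The number of messages is bounded independently of $\ell$. Their lengths are fixed in advance and total at most $(c+\xi)\ell$ nats. *No loan* means that $b=0$ and no initial entanglement is used.

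**Lemma 2.**

(a) If $\eta>\nu$, some $(2,y,c)$ with $y>0$ is admissible with no loan.

(b) For every $d=2^r$, the triple $(d,\ \alpha_d\log d-b,\ h(s_d)+2b)$ is admissible with loan $b=s_dh(p_d)+\beta_d\big(2\log2+\frac{\log d}d\big)$.

(c) If $\eta/2<d\nu\le\eta$, some $(d,y,c)$ is admissible with a finite loan, where $0\le\eta\log d-y=\mathcal O(\eta)$ and $c=\mathcal O(\eta\log(2/\eta))$. These constants are absolute.

The proof is in Appendix B. In part (c), the communication does not grow with $d$. The next lemma, proved in Appendix C, hides an entire distillation run.

**Lemma 3.** Let $(d,y,c)$ be admissible with loan $b$, let $f=c/C_d$, and let $\xi>0$. For all large $F$ and all $J\ge1$, there is a stage with the following properties.

- It makes $FJd$ uses, has error $e^{-\Omega(F)}$ uniformly in $J$, and has nominal state $\hat\omega_{Jd}^{\otimes F}$.
- It consumes at most $\big(\frac{f\log d}{1+f}+\log(1+\lambda/d)+\xi\big)F$ nats of key.
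- It consumes at most $\big(\frac b{1+f}+\xi\big)F$ nats of entanglement, and none if there is no loan.
- It returns $\big(\frac{b+y}{1+f}-\xi\big)F$ nats of entanglement.

By Lemma 1(a), as $J\to\infty$, a stage with $F$ frames and $n'=FJd$ uses costs at most

$$
(1+o(1))\,\frac{F^2}{c_{\rm cov}^2\,n'}. \tag{3}
$$

**Rate analysis.** Let $\eta>\nu$ and fix $\vartheta\in(0,1/3)$. We leave $\vartheta n$ uses and $\vartheta\delta$ of the covertness budget unspent, for use in Section III-B.

First apply Lemma 3 to the triple of Lemma 2(a). Take $F$ to be a small constant multiple of $\sqrt{n\delta}$, and take the largest $J$ that fits in $\vartheta n$ uses. By (3), the cost is at most $\vartheta\delta$ if the multiple is small enough. The stage yields $\kappa'\sqrt{n\delta}$ nats of entanglement, with $\kappa'>0$ independent of $n$ and $\delta$. By Lemma 1(c), $L^{\rm key}_\leftrightarrow>0$.

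Next take any admissible triple with $y>0$, and run $T$ stages of Lemma 3, each with

$$
F=\Big\lfloor\frac{(1-3\vartheta)c_{\rm cov}\sqrt{n\delta}}T\Big\rfloor,\qquad J=\Big\lfloor\frac{(1-2\vartheta)n}{TFd}\Big\rfloor .
$$

Choose the constant $T$ so large that the $\kappa'\sqrt{n\delta}$ nats cover the first loan. For small $\xi$, each stage returns more than it borrows, so it covers the next loan.

By (3), these stages together cost at most $(1-3\vartheta)\delta+o(1)$. Including the reserve, the total is at most $(1-\vartheta)\delta+o(1)$, so Lemma 1(c) gives $\delta$-covertness for large $n$. Letting $\xi,\vartheta\to0$,

$$
\frac{L^{\rm key}_\leftrightarrow}{c_{\rm cov}}\ge\frac{y}{1+f}. \tag{4}
$$

The lower bound in the theorem is trivial unless $1+1/\nu>(2/\eta)^K$. So we may assume

$$
\nu\le2(\eta/2)^K, \tag{5}
$$

with $K$ large. Choose $d$ as in Lemma 2(c). Then $d\ge2^{K-2}$ and $\eta\log d\ge c_{\rm rel}-\eta\log(4/\eta)$. Also $\alpha_d=\eta G^{-d-2}\ge\eta e^{-2}$ and $s_d\le2\eta$, so (2) gives $C_d\ge\frac\eta{10}\log d$ for $K\ge60$. Therefore, with absolute constants,

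$$
f\log d=\mathcal O\big(\log(2/\eta)\big),\qquad 
\frac y{1+f}\ge y-\eta f\log d\ge c_{\rm rel}-\mathcal O\big(\eta\log(2/\eta)\big). \tag{6}
$$

Taking $K$ larger than the implied constant proves the lower bound.

**Converse.** Let $\bar n_i$ be the mean photon number sent in use $i$, and let $P=\sum_i\bar n_i$. Willie's total mean photon number is $nw+(1-\eta)P$, which is finite because his QRE is finite. Thermal states maximize entropy at fixed energy, so, as in [5],

$$
\delta\ge n\,D\big(\hat\rho_{\rm th}(w+(1-\eta)P/n)\,\big\|\,\hat\rho_{\rm th}(w)\big).
$$

The function $x\mapsto D(\hat\rho_{\rm th}(w+x)\|\hat\rho_{\rm th}(w))$ increases for $x\ge0$ and is asymptotic to $x^2/(2w(1+w))$ at zero. Hence

$$
P\le(1+o(1))\,c_{\rm cov}\sqrt{n\delta}. \tag{7}
$$

It remains to bound the entanglement per photon. The constant $c_{\rm ent}$ is the zero-energy slope of the bound in [15]. We give a short direct proof, using the dephasing idea of [15], [18].

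Let $E_R$ be the relative entropy of entanglement between the two laboratories. It is zero initially and does not increase under local operations or classical communication. If $\eta\le\nu$, it stays zero and the capacity is zero. So let $\eta>\nu$. Put $\tau_0=\nu/G$ and $\mathcal N_0=\mathcal A_G\circ\mathcal L_{\tau_0}$, which is entanglement breaking.

Run $M$ independent copies of the protocol, and consider use $i$, in either direction. Let $\hat\rho$ and $\hat\rho'$ be the states before and after it, and let $\hat\sigma$ be any separable state on the systems of $\hat\rho$. Let $\Delta$ dephase the total photon number of the $M$ modes. By phase covariance, $\Delta$ commutes with $\mathcal N^{\otimes M}$ and $\mathcal N_0^{\otimes M}$. The state $\hat\sigma'=\mathcal N_0^{\otimes M}(\Delta\hat\sigma)$ is therefore separable and $\Delta$-invariant, and

$$
E_R(\hat\rho')\le D(\hat\rho'\|\hat\sigma')=D(\hat\rho'\|\Delta\hat\rho')+D\big(\mathcal N^{\otimes M}(\Delta\hat\rho)\,\big\|\,\mathcal N_0^{\otimes M}(\Delta\hat\sigma)\big).
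$$

By purification and data processing, the first term is at most the entropy of the total output photon number. This is at most $g(M(\eta\bar n_i+\nu))=\mathcal O(\log M)$.

For the second term, consider inputs with exactly $N$ photons. The Kraus operators of pure loss show that, on such inputs,

$$
\mathcal L_t^{\otimes M}=\sum_j\binom Njt^j(1-t)^{N-j}\,\mathcal T_{N,j},
$$

where the channels $\mathcal T_{N,j}$ do not depend on $t$. The two channels thus differ only in the binomial law of $j$. By data processing, the second term is at most $D(\hat\rho\|\hat\sigma)+M\bar n_iD_{\rm b}(\tau\|\tau_0)$.

Minimize over $\hat\sigma$ and sum over $i$. The $M$ outputs have $E_R\le Mc_{\rm ent}P+\mathcal O(\log M)$.

Now twirl each output to an isotropic state, whose entropy is at most $\log2+2\epsilon\log d_M$. Since $E_R$ is at least the coherent information [19], dividing by $M\to\infty$ gives

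$$
(1-2\epsilon)\log d_M\le c_{\rm ent}P+\log2 .
$$

Together with (7), this proves the upper bound. ∎

### B. Keyless Entanglement Generation

**Theorem 2.** There is an absolute constant $K$ such that, for all $\eta\in(0,1)$ and $\bar n_{\rm B}>0$,

$$
c_{\rm rel}-K\log\frac2\eta\ \le\ \frac{L_\leftrightarrow}{c_{\rm cov}}\ \le\ c_{\rm ent}.
$$

In particular, $L_\leftrightarrow/(c_{\rm cov}c_{\rm rel})\to1$ as $\bar n_{\rm B}\to0$ with $\eta$ fixed. Moreover, $L_\leftrightarrow>0$ whenever

$$
\eta>\nu\quad\text{and}\quad\Big(1+\frac{\tau^2}{\nu}\Big)^2>(1+\lambda)\Big(1+\frac w{1+w}\Big), \tag{8}
$$

and (8) holds if $\bar n_{\rm B}\le\eta^5$.

*Proof.* **Achievability.**

**Construction.** The parties first need to exchange a bit without a key. Alice sends probes in a few time slots that only she knows. To signal a one, Bob returns a photon in every slot where he sees something resembling a probe. Almost all of these echoes answer noise, and they are too few for Willie to notice among all the slots. Alice examines only the slots she probed, where echoes are frequent enough to detect.

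**Lemma 4.** Assume (8). There is a constant $C$ such that, for every $\xi\in(0,1/20]$, some keyless two-round protocol with at most $\xi^{-C}$ uses conveys a bit $v$ from Bob to Alice. For each $v$, the error probability is at most $\xi$, and Willie's state is Fock-diagonal with $\chi^2\le\xi$.

We call this protocol an *echo block*; see Appendix D. Hiding an echo block consumes less key than the block delivers. A short seed can therefore be doubled repeatedly, as Appendix E shows.

**Lemma 5.** Assume (8). For every $\vartheta\in(0,1)$ there are $\kappa,\gamma>0$ such that the following holds for every $\delta>0$ and all large $n$. Some stage with no input yields $\kappa\sqrt{n\delta}$ key bits, makes at most $\vartheta n$ uses, costs at most $\vartheta\delta$, and has error $e^{-\Omega(n^\gamma)}$.

**Rate analysis.** Assume (8), and spend the reserve from the proof of Theorem 1 on Lemma 5. After reducing $\kappa'$ if necessary, the resulting key suffices for the first entanglement stage of that proof. Hence $L_\leftrightarrow>0$.

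Each of the next $T$ stages obtains its key by measuring ebits already in hand. Suppose the right-hand side of (9) below is positive. Then, for small $\xi$, each stage returns more than its loan and key together. For large $T$, the initial $\kappa'\sqrt{n\delta}$ nats pay for the first stage. The uses and costs are as before, so

$$
\frac{L_\leftrightarrow}{c_{\rm cov}}\ge\frac{y-f\log d}{1+f}-\log\Big(1+\frac\lambda d\Big). \tag{9}
$$

For the uniform lower bound we may again assume (5), so that $\nu\le\eta^5/64$. Since $\lambda\le1/(\eta\nu)$,

$$
\Big(1+\frac{\tau^2}\nu\Big)^2>\frac{\eta^4}{16\nu^2}\ge\frac4{\eta\nu}\ge2(1+\lambda),
$$

and (8) holds. With $d$ as in Lemma 2(c), we have $\lambda/d\le2/\eta^2$. Now (6) and (9) give the bound.

Finally, let $\bar n_{\rm B}\le\eta^5$ and put $x=\tau^2/\nu$. Then $\nu<\eta$, so $(1-\eta)G\le1$ and $G\le2$. These give $x\ge(1-\eta)\eta^2/\bar n_{\rm B}$ and $x\ge\eta^2/(2\bar n_{\rm B})$. Hence $x^2\ge(1-\eta)^2/w$ and $2x\ge1>w$. Thus

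$$
(1+x)^2>1+w+\frac{(1-\eta)^2}{w}=(1+\lambda)(1+w),
$$

which implies (8).

**Converse.** This follows from Theorem 1, since $L_\leftrightarrow\le L_\leftrightarrow^{\rm key}$. ∎

## IV. Performance Analysis

The table evaluates (4) and (9), using Lemma 2(b) and (2), at $\bar n_{\rm B}=10^{-6}$, one of the noise levels considered in [1]. Rates are in nats per photon, and achievable rates are rounded down.

| $\eta$ | $d$ | $c_{\rm rel}$ | Upper bound $c_{\rm ent}$ | With key | Without key |
|---|---|---|---|---|---|
| 0.80 | $2^{17}$ | 12.34 | 11.84 | 8.5 | 7.5 |
| 0.65 | $2^{17}$ | 9.66 | 9.02 | 6.4 | 4.3 |
| 0.50 | $2^{17}$ | 7.25 | 6.56 | 4.5 | 1.0 |
| 0.30 | $2^{15}$ | 4.25 | 3.64 | 2.3 | positive, by (8) |

The single- and dual-rail schemes of [1] deliver at most one ebit per half photon, or $1.39$ in these units. In the last two rows, every one-way scheme has rate zero.

Condition (8) holds at $(\bar n_{\rm B},\eta)=(10^{-1},0.40)$, $(10^{-3},0.21)$ and $(10^{-6},0.061)$. At the last point, Willie collects about 94% of the signal light in each direction. Where (9) is not positive, our keyless rate is limited by the echo blocks and may be very small.

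## V. Conclusion

At any fixed loss, the low-noise leading term of the covert entanglement-generation capacity is the same whether the parties have a secret key and a free hidden classical channel, or have neither and must hide every reply.

Three questions remain open. We have not determined the exact additive constant. We do not know whether a key is necessary for channels that violate (8) but are not entanglement breaking. Finally, our distillation uses large quantum memories, and its performance with bounded memory is unknown.

## Appendix A: Covertness Estimates

*Proof of Lemma 1.* (a) Under the innocent state, the likelihood ratio of the mixture is the average of $J$ independent variables with mean one and variance $\chi^2(\hat\omega)$.

For $\hat\omega_M$, the ratio is $1+X$ with $X=\frac1M\sum_i(\Lambda(z_i)-1)$. Here $\mathbb EX=0$ and $\mathbb EX^2=\lambda/M$, while $\mathbb EX^3$ and $\mathbb EX^4$ are $\mathcal O(M^{-2})$. Take expectations in

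$$
(1+X)\log(1+X)\le X+\frac{X^2}2-\frac{X^3}6+\frac{X^4}3,
$$

which follows from $\log(1+X)\le X-X^2/2+X^3/3$.

(b) By Cauchy–Schwarz, the trace norm is at most the $L^2$ norm, under the innocent law, of the difference of the likelihood ratios. By independence, the expected square of this norm is at most $B/N$. This is the second-moment form of channel resolvability, used for covertness as in [4].

(c) Let $\hat N$ be Willie's total photon number. For any state $\hat\rho$ of finite energy,

$$
D(\hat\rho\|\hat\rho_0^{\otimes n})=-S(\hat\rho)+n\log(1+w)+\langle\hat N\rangle\log(1+1/w).
$$

Both the actual and the nominal state have $\langle\hat N^2\rangle=\mathcal O(n^2)$, because each input mode holds at most one photon. Put $\varepsilon=e^{-n^\gamma}$. By Cauchy–Schwarz, their values of $\langle\hat N\rangle$ differ by $\mathcal O(n\sqrt\varepsilon)$.

By [20, Lem. 15], two $n$-mode states with $\langle\hat N\rangle\le E$ and trace distance at most $\varepsilon$ differ in entropy by at most $2\varepsilon n\,g(E/(\varepsilon n))+h(\varepsilon)$. Here $E=\mathcal O(n)$, so both differences vanish. ∎

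## Appendix B: Distillation with Little Communication

*Proof of Lemma 2.* Each procedure below has a number of steps that does not depend on $\ell$. The number of pairs reaching each step concentrates exponentially, by Hoeffding's inequality. We can therefore fix all message lengths, loans and outputs in advance, with arbitrarily small margins, and count an overflow or shortfall as a failure. Shared random choices are fixed to values that do at least as well as the average.

(a) Bob measures the total photon number of each frame and announces where it is one. By (1), these frames hold Werner states of fidelity $(\alpha_2+\beta_2/4)/s_2$. This exceeds $1/2$ exactly when $\tau>(1-\tau)\nu$, that is, when $\eta>\nu$.

For such states, a fixed number of recurrence rounds followed by hashing has positive yield [21], [22]. It uses $\mathcal O(1)$ communicated bits per pair and no initial entanglement. Hashing fails only on an atypical error string or a hash collision, and both have exponentially small probability.

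(b) Bob again announces the one-photon frames, using $h(s_d)$ nats per frame. Each kept frame holds $r$ qubit pairs. Label their Bell states by an amplitude string and a phase string in $\{0,1\}^r$. By (1), the state is Bell-diagonal. With probability $1-p_d$ the label is zero, and otherwise it is uniformly random.

We use breeding [21]. One ebit, and one bit in each direction, reveal the parity of any chosen set of label bits to both parties without disturbing the pairs. Random parities identify an i.i.d. string at any rate above its entropy, with exponentially small error.

The parties learn the first amplitude bit of every kept frame and discard the frames where it is one. They then do the same with the second bit of the remaining frames, and so on. For frames whose amplitude string is zero, they learn the phase string and correct it. Each such frame gives $\log d$ nats, so the yield per transmitted frame is at least $\alpha_d\log d$. Related ideas appear in [23], for high-dimensional isotropic states, and in [24], which discards pairs during breeding.

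By the chain rule, the entanglement spent per kept frame is the entropy of the record learned about it. This record is the position of the first nonzero amplitude bit or, if there is none, the phase string. For a uniform label, that position is a truncated geometric variable with entropy at most $2\log2$, and the phase string is needed with probability $1/d$. So the entropy is at most

$$
h(p_d)+p_d\Big(2\log2+\frac{\log d}d\Big)\le4\log2. \tag{10}
$$

Multiplying the left side by $s_d$ gives the loan $b$. Breeding communicates twice this amount.

(c) We now also rescue the frames in which several photons arrive. Put $d_i=2^{-i}d$. At level $i=0,\dots,r-1$, a frame has a current interval of $d_i$ modes, which is initially the whole frame. Bob measures and announces whether this interval holds zero, one, or more photons.

- On zero, the frame is discarded.
- On one, it is kept.
- On more, Alice measures and announces the next bit of $R$. This selects one half of the interval for level $i+1$. At the last level, the frame is discarded instead.

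*Communication and loan.* The third outcome at level $i$ requires the amplifier to add a photon to the current interval. Its probability is therefore at most $1-G^{-d_i-1}\le2d_i\nu\le2^{1-i}\eta$.

So the level-zero announcement differs from "zero" with probability at most $3\eta$, and has entropy $\mathcal O(\eta\log(2/\eta))$. The later announcements have expected total length $\mathcal O(\eta)$.

*State of a kept frame.* Fix Alice's announced bits, and consider a frame kept at level $i\ge1$. Her projections commute with Bob's, so we may apply them first. They leave a transmitted entangled frame on the current $d_i$ modes, in tensor product with thermal states on the other modes.

The product of Bob's projectors imposes two conditions: exactly one photon in the current interval, and at least one in the half discarded last. His earlier outcomes follow from these. The second condition concerns only independent thermal modes, and has probability $1-G^{-d_i}$.

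The kept state is therefore the one given by (1) with $d_i$ in place of $d$. The weight of its noiseless component is

$$
\alpha^{(0)}=\frac\tau G\,G^{-d},\qquad 
\alpha^{(i)}=\alpha_{d_i}(1-G^{-d_i})=\frac\tau G\big(G^{-d_i}-G^{-d_{i-1}}\big)\le2^{-i}\eta .
$$

These weights telescope to $\tau G^{-3}=\eta G^{-4}\ge\eta(1-4\nu)$.

*Yield.* Apply the breeding procedure of (b) separately at each level. A frame is kept with probability at most $3\eta$, so (10) makes the loan and the further communication $\mathcal O(\eta)$. The gross yield is at least

$$
\sum_i\alpha^{(i)}(\log d-i\log2)\ge\eta(1-4\nu)\log d-2\eta\log2=\eta\log d-\mathcal O(\eta),
$$

where we used $\nu\log d\le\nu d\le1$. ∎

## Appendix C: Hiding a Distillation Run

*Proof of Lemma 3.* **Construction and reliability.** Take $\ell$ slightly below $F/(1+f)$. Send $\ell$ entangled frames and run the admissible procedure. Transmit its messages in the remaining $F-\ell$ frames, using codes of rate below $C_d$, length proportional to $F$, and maximal error probability $e^{-\Omega(F)}$. All $F$ frames are sent whatever happens, with dummy symbols if necessary.

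Each message symbol is shifted modulo $d$ by a fresh key symbol, which the addressee subtracts. This consumes $(F-\ell)\log d$ nats of key.

Each frame occupies one of $J$ windows of $d$ modes, with vacuum sent in the others. A further key selects the sequence of windows from a public list of $N$ sequences, where $\log N=F(\log(1+\lambda/d)+\xi/2)$.

The output has infidelity $e^{-\Omega(F)}$ with a pure state. By gentle measurement, its joint state with Willie's modes is within $e^{-\Omega(F)}$ of perfect ebits in tensor product with Willie's marginal.

**Covertness analysis.** Fix the sequence of windows. Every frame has a fresh register, namely $R$ or the key symbol. Once that register is traced out, the input to the frame is the maximally mixed one-photon state, independent of Willie's earlier modes. Operations after the frame do not change the joint state of the modes he already holds. By induction, Willie's marginal is a product, with $\hat\omega_d$ in each selected window and the innocent state elsewhere.

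This product has $1+\chi^2=(1+\lambda/d)^F$. Its average over uniformly random windows is $\hat\omega_{Jd}^{\otimes F}$. By Lemma 1(b), some list brings Willie's marginal within $e^{-\xi F/4}$ of that state. ∎

## Appendix D: The Echo Block

*Proof of Lemma 4.* **Detector statistics.** Both parties use on/off detectors. The click probability is $\pi_0=\nu/G$ for a vacuum input and $\pi_1=(\nu+\tau)/G$ for a single photon. Put

$$
x=\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}=\frac{\tau^2}\nu,\qquad \mu=\frac w{1+w},\qquad \theta=\frac{1+x}{\sqrt{(1+\lambda)(1+\mu)}} .
$$

By (8), $\theta>1$ and $\pi_0<1/2$. Norms below are in $L^2$ of Willie's innocent law.

The beamsplitter conserves photon number, so Willie's state given a Fock input and a detector outcome is Fock-diagonal. His noise is correlated with Bob's, however, and he could use it to predict Bob's false alarms. We first bound this effect.

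For a vacuum input, Bob sees no click and Willie counts $z$ with probability $w^z/(1+\bar n_{\rm B})^{z+1}$. Hence $P_0(\text{no click}\mid z)=\big(\frac{1+w}{1+\bar n_{\rm B}}\big)^{z+1}$. Summing geometric series gives

$$
\operatorname{Var}_QP_0(\text{no click}\mid z)=\frac{1+w}{G^2+w(1+2\nu)}-\frac1{G^2}=\frac{\pi_0^2\,w}{G^2+w(1+2\nu)}\le\pi_0^2\mu .
$$

So each outcome $o$ satisfies $\|P_0(o\mid\cdot)\|\le P_0(o)\sqrt{1+\mu}$. By independence and the triangle inequality, every set $S$ of click patterns on $k$ modes satisfies

$$
\|P_0(S\mid\cdot)\|\le P_0(S)\,(1+\mu)^{k/2}. \tag{11}
$$

**Construction.** A *probe* is one photon in each of $k$ modes. Let $P_1(j)$ and $P_0(j)$ be the probabilities of exactly $j$ clicks with and without a probe. Since $\sum_jP_1(j)^2/P_0(j)=(1+x)^k$, some $j$ gives probabilities $a_1=P_1(j)$ and $a_0=P_0(j)$ with

$$
\frac{a_1^2}{a_0}\ge\frac{(1+x)^k}{k+1}. \tag{12}
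$$

Let $S$ be the event of exactly $j$ clicks, and set

$$
q=a_0\Big(\frac{1+\mu}{1+\lambda}\Big)^{k/2},\qquad u=a_0^2(1+\mu)^k=q^2(1+\lambda)^k,\qquad m=\Big\lceil\frac{\theta^{-k/2}}u\Big\rceil .
$$

By (12), $q\le(k+1)\theta^{-k}<1$ for large $k$, and

$$
qa_1^2\ge\frac{u\,\theta^k}{k+1}. \tag{13}
$$

In particular $u\le(k+1)\theta^{-k}$, so $mu=\mathcal O(\theta^{-k/2})$.

The block has $m$ slots, each with $k$ forward uses and one backward use. In the first round, Alice probes each slot independently with probability $q$. In the second, Bob sends one photon in a slot if $v=1$ and $S$ occurred there. All other inputs are vacuum.

**Reliability.** Alice sums $\mathbf 1\{\text{click}\}-\pi_0$ over the slots she probed. The sum has mean $v\,mqa_1(\pi_1-\pi_0)$ and variance at most $mq$. She places a threshold halfway between the two means. By Chebyshev's inequality and (13), her error probability is at most

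$$
\frac4{mqa_1^2(\pi_1-\pi_0)^2}\le\frac{4(k+1)\theta^{-k/2}}{(\pi_1-\pi_0)^2}.
$$

**Covertness analysis.** In one slot, let $\mathbf z$ be Willie's forward counts and $z'$ his backward count. Write $\Lambda_k(\mathbf z)=\prod_i\Lambda(z_i)$. His likelihood ratio is

$$
1+q\big(\Lambda_k(\mathbf z)-1\big)+v\,\psi(\mathbf z)\big(\Lambda(z')-1\big),\qquad \psi(\mathbf z)=\frac{\Pr(\mathbf z,S)}{Q^{\otimes k}(\mathbf z)} .
$$

Splitting according to whether Alice probed gives $0\le\psi\le P_0(S\mid\cdot)+q\Lambda_k$. By (11), $\|\psi\|\le2\sqrt u$.

The two nonconstant terms are orthogonal, so a slot has $\chi^2\le(1+4\lambda)u$. The slots are independent given $v$. The block therefore has $\chi^2\le e^{(1+4\lambda)mu}-1=\mathcal O(\theta^{-k/2})$.

Both the error probability and $\chi^2$ are at most $\xi$ for some $k=\mathcal O(\log(1/\xi))$. Since $u\ge\pi_0^{2k}$, the length $m(k+1)$ is $e^{\mathcal O(k)}\le\xi^{-C}$ for a suitable $C$. ∎

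## Appendix E: Growing a Key from Nothing

*Proof of Lemma 5.* **A doubling stage.** Suppose the parties share a key $\mathbf k\in\{0,1\}^t$. They run $8t$ echo blocks with parameter $\xi\le1/20$. Each block is placed in one of $J$ windows, and both parties are silent in the other windows.

Draw a codebook with independent uniform entries. It contains a sequence of windows for each $\mathbf k$, and a word $\mathbf v(\mathbf k,\mathbf s)\in\{0,1\}^{8t}$ for each $\mathbf k$ and each $\mathbf s\in\{0,1\}^{2t}$.

Bob chooses the new key $\mathbf s$ uniformly and sends $\mathbf v(\mathbf k,\mathbf s)$. Alice searches all $2^{3t}$ words for a unique one within Hamming distance $0.8t$ of her bit estimates, and outputs its index $\mathbf s$. By Hoeffding's inequality, she fails with probability at most

$$
e^{-0.04t}+2^{3t}e^{-2.56t}.
$$

For fixed $\mathbf s$, Willie's states for the $2^t$ values of $\mathbf k$ are i.i.d. over the choice of codebook. Each has $1+\chi^2\le(1+\xi)^{8t}\le e^{0.4t}$. Their expectation is $\bar\omega^{\otimes8t}$, where $\bar\omega$ is his state for one block with a uniform bit and a uniform window. This expectation does not depend on $\mathbf s$. By Lemma 1(b), his state given $\mathbf s$ is at expected distance at most $(e^{0.4}/2)^{t/2}$ from it.

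Some codebook therefore gives a stage that turns $t$ key bits into $2t$, with error $e^{-\Omega(t)}$ uniformly in $J$ and $\xi$. By Lemma 1(a) and the convexity of $\chi^2$, it costs at most $8t\xi/J$.

**The seed.** When $J=1$, Alice never uses $\mathbf k$. Bob can then choose it privately, and the stage needs no input.

Take $J=1$, $t=\lceil n^\gamma\rceil$ and $\xi=n^{-2\gamma}$, where $0<\gamma<1/2$ and $\gamma(1+2C)<1$. This stage makes at most $8tn^{2\gamma C}=o(n)$ uses and costs $o(1)$.

**Expansion.** Now fix $\xi=1/20$, let $n_0$ be the corresponding block length, and set $J=\lceil\sqrt{n/\delta}\rceil$. Double the key until its length first exceeds $\kappa\sqrt{n\delta}$.

The input lengths $t$ sum to at most $2\kappa\sqrt{n\delta}$. For large $n$, these stages therefore make at most $32\kappa n_0n$ uses and cost at most $\kappa\delta$. There are $\mathcal O(\log n)$ of them, each with error $e^{-\Omega(n^\gamma)}$. Taking $\kappa=\vartheta/(64n_0)$ completes the proof. ∎
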